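# Counterexamples to global convergence of mixed SDP/SOCP hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Josz showed that the DSOS and SDSOS hierarchies need not converge. He suggested that the stronger mixed hierarchy, which keeps the moment matrix semidefinite and relaxes only the localizing matrices, might fail on optimal power flow problems. We construct a three-bus network on which it stalls at an explicit wrong value, while the second Lasserre relaxation is exact. We then replace the $2\times2$ principal submatrices by $k\times k$ ones. On a network with $D+1\geqslant4$ buses that the second Lasserre relaxation solves, convergence holds exactly when $k\geqslant D$. Another three-bus network defeats every $k$. Finally, for inequality-constrained problems with a ball constraint and dense strictly feasible points, some $k$ gives convergence for all objectives if and only if the feasible set equals its monomial hull. In that case $k=2^n$ suffices in $n$ variables, and this bound is sharp. These results concern hierarchies without a premultiplier, with voltages in rectangular coordinates.

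## 1. Introduction

Given real polynomials in $x=(x_1,\ldots,x_n)$, let
$$
f^*:=\inf_x\ f(x)\quad\text{s.t.}\quad g_1(x),\ldots,g_m(x)\geqslant0,\quad h_1(x)=\cdots=h_{m'}(x)=0. \tag{1.1}
$$
We write $V$ for the real solution set of the equations and $S\subset V$ for the feasible set. A *$k$-nomial* is a real polynomial with at most $k$ terms, of any degree.

The *mixed relaxation of width $k$ and order $d$* is
$$
\begin{array}{rll}
\rho_{k,d}:=\inf_L & L(f)\\
\text{s.t.} & L(1)=1,\\
& L(p^2)\geqslant0,\quad L(h_lp)=0 & \text{for all polynomials } p \text{ and all } l,\\
& L(g_ip^2)\geqslant0 & \text{for all $k$-nomials } p \text{ and all } i.
\end{array} \tag{1.2}
$$
Here $L$ is a linear functional on the polynomials of degree at most $2d$, and each constraint is imposed whenever its degree allows. Thus the whole moment matrix is positive semidefinite, as are the principal submatrices of size at most $k$ of the localizing matrices. The bounds increase with $k$ and $d$. We set $\rho_k:=\lim_d\rho_{k,d}\leqslant f^*$.

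Without the restriction on the number of terms, (1.2) is the Lasserre hierarchy [11]. It converges when the quadratic module is Archimedean [17], for instance under a ball constraint or under upper limits on all voltage magnitudes. For $k=2$, the localizing constraints are second-order conic. Relaxing the moment matrix in the same way gives the SDSOS hierarchy, based on [2]. The DSOS hierarchy is weaker still.

The literature contains the following negative evidence.

1. Josz [9] gives a convex problem on which the DSOS and SDSOS hierarchies do not converge. Ahmadi and Majumdar [3] give an example on the sphere, and Gouveia, Kovačec and Saee [8] obtain related examples for sums of squares of $k$-nomials. These quadratic examples are solved by the first semidefinite relaxation, hence by (1.2) with $k=1$.

2. Molzahn and Hiskens [13] proposed a mixed SDP/SOCP hierarchy for optimal power flow. Josz describes it as (1.2) with $k=2$. The original version keeps only the first-order constraints semidefinite [12], so it is weaker. On some instances its low orders leave a gap although the second Lasserre relaxation is exact [12, 14].

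3. Josz [9, Section 4] raises the possibility that such gaps never close.

We know of no earlier proof that a gap can persist at all orders of a mixed hierarchy on a power network. We prove that it can, and that no fixed enlargement of the blocks prevents it. Our networks are built for this purpose, and we do not decide the particular test cases of [13].

Section 2 presents three counterexamples, and Section 3 proves their properties. Section 4 characterizes the feasible sets on which convergence holds and discusses the scope of the results. Section 5 concludes.

## 2. Counterexamples

We use the standard power flow model, with $\mathrm j^2=-1$. Bus $l$ has a complex voltage $v_l$. A lossless line of reactance $X$ to bus $l'$ draws the complex power $\mathrm j(|v_l|^2-v_l\bar v_{l'})/X$ from bus $l$. A shunt admittance $G+\mathrm jB$ draws $(G-\mathrm jB)|v_l|^2$. These powers and the fixed demand add up to the output of the generator at the bus, or to zero if there is none. The cost is linear in the real parts of the outputs.

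Bus 1 is the angle reference, so $v_1$ is real. The variables $x$ are the real and imaginary parts of the voltages. Generator limits are omitted, since sufficiently wide ones affect none of the statements.

**First network.** Take a path 1–2–3 with unit reactances. Buses 1 and 2 have generators of price $\sqrt2$, with $v_1=1$ and $|v_2|=1$. The only load is a shunt at bus 3 with $G=1-B=1/\sqrt2$. With $\omega:=e^{\mathrm j\pi/4}$ and $0<\tau<1$, the problem reads
$$
\boxed{\ \inf\ |v_3|^2\quad\text{s.t.}\quad |v_2|^2=1,\quad v_3\overline{(v_2-\omega v_3)}=0,\quad \tau\leqslant|v_3|^2\leqslant2\ } \tag{2.1}
$$

**Theorem 1.** *Problem (2.1) has the following properties:*

1. *$f^*=\rho_{3,2}=1$, so the second Lasserre relaxation is exact;*
2. *$\rho_{2,d}=2\tau/(1+\tau)$ for every $d\geqslant2$.*

With the usual voltage limit $|v_3|\geqslant0.9$, the gap exceeds 10% at all orders. It tends to 100% as $\tau\to0$.

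**Second network.** Let $D\geqslant3$. Buses $1,\ldots,D$ have generators and are joined by unit reactances to a bus 0 with neither load nor generator. Bus 1 is also joined to each of the buses $2,\ldots,D$ by a series capacitor of reactance $-D$. Generators $2,\ldots,D$ have a common price, and generator 1 is cheaper by one unit. Put
$$
w:=v_0-\frac1D\sum_{l=1}^Dv_l .
$$
Bus 1 exports the active power $-v_1\operatorname{Im}w$. Up to a constant in the cost, the problem reads
$$
\boxed{\ \inf\ v_1\operatorname{Im}w\quad\text{s.t.}\quad v_0\bar w=0,\quad 0.81\leqslant|v_l|^2\leqslant1.21,\quad l=0,\ldots,D\ } \tag{2.2}
$$

**Theorem 2.** *Problem (2.2) has the following properties:*

1. *$f^*=\rho_{D,2}=0$, so the second Lasserre relaxation is exact;*
2. *$\rho_k<0$ for every $k<D$.*

The full localizing matrices of order two have size $2D+2$. Hence no increase in the order makes up for blocks smaller than about half of that size.

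**Third network.** A generator of price 1 at bus 1 feeds buses 2 and 3 through unit reactances. Each bus $l\in\{2,3\}$ has the fixed demand $\mathrm j/2$ and the shunt $G_l+\mathrm j(1-\gamma_l)$, where
$$
\gamma_2=\tfrac25,\qquad\gamma_3=\tfrac{31}{80},\qquad G_l=\sqrt{\tfrac14-\gamma_l^2}.
$$
In particular $G_3>G_2=0.3$. The problem reads
$$
\boxed{\ \begin{array}{ll}\inf & G_2|v_2|^2+G_3|v_3|^2\\ \text{s.t.} & v_1v_l=(\gamma_l-\mathrm jG_l)|v_l|^2+\frac12,\quad l=2,3,\\ & \frac45\leqslant|v_l|^2\leqslant\frac43,\quad l=1,2,3\end{array}\ } \tag{2.3}
$$

**Theorem 3.** *On problem (2.3), the Lasserre hierarchy converges, but $\rho_k<f^*$ for every $k\geqslant1$.*

## 3. Proof

Call a nonzero finite positive measure $\mu$ with compact support in $V$ *$k$-admissible* if
$$
\int g_ip^2\,d\mu\geqslant0\qquad\text{for all } i \text{ and all $k$-nomials } p .
$$
After normalization, its moments are feasible in (1.2) at every order. Hence
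$$
\rho_k\leqslant\frac1{\mu(V)}\int f\,d\mu . \tag{3.1}
$$
We will construct admissible measures that put mass on cheap infeasible points.

### 3.1. The first network

Feasibility forces $v_3\ne0$, hence $v_2=\omega v_3$ and $f^*=1$.

Put $u:=|v_3|^2$. Write $\equiv$ for equality modulo the equations multiplied by polynomials of degree at most two. The equations say that $|v_2|^2=1$ and $v_3\bar v_2=\bar\omega u$. Therefore $u\equiv|v_3\bar v_2|^2\equiv u^2$, and
$$
\begin{aligned}
|v_2-\omega v_3|^2(u-\tau)&\equiv(1-u)(u-\tau)\equiv\tau(u-1),\\
|v_2-v_3/\sqrt2|^2(u-\tau)&\equiv(1-u/2)(u-\tau)\equiv\tfrac{1+\tau}2u-\tau .
\end{aligned}
$$
The first multiplier is a sum of two squares of trinomials, so $\rho_{3,2}=1$. The second is a sum of two squares of binomials, so $\rho_{2,2}\geqslant2\tau/(1+\tau)$.

For the reverse inequality, let $\mu_1$ be the uniform probability measure on the two points $(v_2,v_3)=(\omega,1),(\bar\omega,-\mathrm j)$. Let $\mu_0$ be the one on $(\omega,0),(\bar\omega,0)$. All four points lie in $V$. We claim that every binomial $p$ satisfies
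$$
\int p^2\,d\mu_0\leqslant2\int p^2\,d\mu_1 . \tag{3.2}
$$

If no term of $p$ involves $\operatorname{Re}v_3$ or $\operatorname{Im}v_3$, the two integrals are equal. If every term does, the left side is zero. Otherwise, the term free of $v_3$ has the same modulus $c$ at all four points, and the left side equals $c^2$. The other term vanishes at one atom of $\mu_1$ at least, since $\operatorname{Im}v_3=0$ at the first atom and $\operatorname{Re}v_3=0$ at the second. So the right side is at least $c^2$. This proves (3.2).

Let $\mu:=2\tau\mu_1+(1-\tau)\mu_0$. The upper voltage limit holds on its support, and
$$
\int(u-\tau)p^2\,d\mu=\tau(1-\tau)\Big(2\int p^2\,d\mu_1-\int p^2\,d\mu_0\Big)\geqslant0 .
$$
Thus $\mu$ is 2-admissible, and (3.1) gives $\rho_2\leqslant2\tau/(1+\tau)$. This proves Theorem 1. ∎

### 3.2. An inequality for $k$-nomials

We need a substitute for (3.2) whose constant does not depend on the degree. For exponential sums and sets of positive Lebesgue measure, inequalities of this kind are due to Turán [20] and Nazarov [15]; see [7] for several variables. Our measures may live on a variety, and the point of evaluation may lie on another branch of it. We therefore give a direct proof.

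**Lemma 4.** *Let $k\geqslant1$, let $\nu$ be a probability measure with compact support in $(\mathbb R\setminus\{0\})^n$, and let $X\subset\mathbb C^n$. Assume the following.*

*(a) Every $k$-nomial is either nonzero $\nu$-almost everywhere or identically zero on $X\cup\operatorname{supp}\nu$.*

*(b) Every nontrivial real linear combination of $1,\log|x_1|,\ldots,\log|x_n|$ is nonzero $\nu$-almost everywhere.*

*(c) There is a nonempty finite set $F\subset\mathbb R^n$ such that $\nu\{\xi:|\xi_i|\geqslant|z_i|\ \forall i\}>0$ for each $z\in F$, and $|x^\alpha|\leqslant\max_{z\in F}|z^\alpha|$ for all $x\in X$ and $\alpha\in\mathbb N^n$.*

*Then there is a constant $C$ such that $|p(x)|^2\leqslant C\int p^2\,d\nu$ for all $x\in X$ and all $k$-nomials $p$.*

*Proof.* Otherwise there are $k$-nomials $p_N$ and points $x_N\in X$ with $|p_N(x_N)|=1$ and $\int p_N^2\,d\nu\leqslant2^{-N}$. Then $p_N\to0$ almost everywhere. We pass to subsequences finitely many times without changing notation.

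Number the exponents of each $p_N$. We may assume that the difference of any two of them is either constant in $N$ or tends to infinity in norm. Group the exponents whose differences are constant, and let $\beta_{s,N}$ be the coordinatewise minimum of group $s$. Then
$$
p_N=\sum_sx^{\beta_{s,N}}q_{s,N},\qquad\|\beta_{s,N}-\beta_{t,N}\|\to\infty\quad(s\ne t),
$$
where $q_{s,N}$ lies in a fixed space $E_s$ spanned by at most $k$ monomials.

In $E_s$, fix a complement of the subspace of polynomials vanishing on $X\cup\operatorname{supp}\nu$, and project $q_{s,N}$ onto it. This changes no value on that set. After discarding the groups that become zero, we may write $q_{s,N}=\lambda_{s,N}r_{s,N}$, where $\lambda_{s,N}>0$ and $r_{s,N}$ converges to a nonzero element $r_s$ of the complement. By (a), $r_s\neq0$ almost everywhere.

Put $W_{s,N}(x):=\lambda_{s,N}|x^{\beta_{s,N}}|$. For $s\ne t$, the function $\log(W_{s,N}/W_{t,N})$ is a linear combination of $1,\log|x_1|,\ldots,\log|x_n|$. Its coefficient vector tends to infinity in norm, and we may assume that its direction converges. By (b), the function tends to $+\infty$ or to $-\infty$ at almost every point.

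Hence at almost every $\xi$ there is a group $s$ with $W_{t,N}(\xi)/W_{s,N}(\xi)\to0$ for all $t\neq s$. It follows that
$$
|p_N(\xi)|=W_{s,N}(\xi)\big(|r_s(\xi)|+o(1)\big).
$$
Since $p_N(\xi)\to0$, all the functions $W_{t,N}$ tend to zero almost everywhere. By (c), they tend to zero on $F$, and then uniformly on $X$. Also by (c), $X$ is bounded, so the $r_{t,N}$ are uniformly bounded on it. Thus $p_N(x_N)\to0$, a contradiction. ∎

Suppose in addition that $\operatorname{supp}\nu\subset V$ and that all $g_i$ are positive on $\operatorname{supp}\nu$. The lemma then gives a constant $\eta>0$ such that, for all $x\in X\cap V$ and $\varepsilon>0$,
$$
\min_ig_i(x)\geqslant-\varepsilon\quad\Longrightarrow\quad\delta_x+\eta\varepsilon\,\nu\ \text{ is $k$-admissible.} \tag{3.3}
$$

### 3.3. The second network

The problem is feasible, since all voltages can be set to 1. Feasibility forces $w=0$, so $f$ vanishes on $S$ and $f^*=0$.

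The linear form $\operatorname{Im}w$ has $D$ terms. Since $|v_0|^2w=v_0\overline{(v_0\bar w)}$, every feasible $L$ of width $D$ and order two satisfies
$$
0\leqslant L\big((|v_0|^2-0.81)(\operatorname{Im}w)^2\big)=-0.81\,L\big((\operatorname{Im}w)^2\big).
$$
So $L((\operatorname{Im}w)^2)=0$, and the Cauchy–Schwarz inequality gives $L(f)=0$. This is the first property.

Let $Z:=\{w=0\}$. It is the product of a hyperplane $H'$ in the $D+1$ real parts $x'$ and a hyperplane $H''$ in the $D$ imaginary parts $x''$. The equation of each hyperplane involves all of its variables.

We claim that a nonzero polynomial vanishing on $Z$ has at least $D$ terms; see [6] for bounds of this type. A nonzero multiple of a linear form with $e$ terms has at least $e$ terms, because its Newton polytope contains a simplex of dimension $e-1$. Now let $p=\sum_\beta p_\beta(x')(x'')^\beta\neq0$ vanish on $Z$. If every $p_\beta$ vanishes on $H'$, then $p$ has at least $D+1$ terms. Otherwise, for some $x'\in H'$, the polynomial $p(x',\cdot)$ is nonzero and vanishes on $H''$, so it has at least $D$ terms. The claim follows.

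Let $\xi\in Z$ be given by $v_1=1$ and $v_2=\cdots=v_D=1+\mathrm j/10$. It satisfies all inequalities strictly and has no zero coordinate. Let $\nu$ be uniform on a small closed ball of $Z$ centered at $\xi$. Let $x^0\in V$ be obtained from $\xi$ by setting $v_0=0$.

For $k<D$, Lemma 4 applies with $X=F=\{x^0\}$:

- Assumption (a) follows from the claim.
- As $D\geqslant3$, the coordinates restrict to pairwise nonproportional linear forms on $Z$. If $\sum c_i\log|x_i|$ is constant on a set of positive measure, then by analyticity $\sum c_i\,dx_i/x_i=0$ on $Z$. The poles lie on distinct hyperplanes, so all $c_i$ vanish. This gives (b).
- Assumption (c) holds because the coordinates of $v_1,\ldots,v_D$ vary freely on $Z$.

By (3.3), the sum of $\delta_{x^0}$ and a multiple of $\nu$ is $k$-admissible. We have $f=0$ on $Z$ and $f(x^0)=-(D-1)/(10D)$. So (3.1) gives $\rho_k<0$. This proves Theorem 2. ∎

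### 3.4. The third network

The Lasserre hierarchy converges because of the upper voltage limits.

Put $a:=v_1$ and $u_l:=|v_l|^2$. Taking squared moduli in the equations of (2.3) gives
$$
u_l+\frac1{u_l}=4(a^2-\gamma_l),\qquad l=2,3. \tag{3.4}
$$
Conversely, each real solution of (3.4) with $u_2,u_3>0$ gives a point of $V$ through
$$
\operatorname{Re}v_l=\frac{\gamma_lu_l+1/2}a,\qquad\operatorname{Im}v_l=-\frac{G_lu_l}a. \tag{3.5}
$$

By (3.4), $u_3+1/u_3=u_2+1/u_2+1/20\geqslant41/20$. So a feasible point has either $(u_2,u_3)=(1,4/5)$ or $u_3\geqslant5/4$. In the second case its cost is at least $\frac45G_2+\frac54G_3>G_2+\frac45G_3$. Hence the point $x^*$ with $(a,u_2,u_3)=(\sqrt{0.9},1,4/5)$ is a global minimizer.

Let $\Gamma\subset V$ be the arc defined by $a>0$, $1.05\leqslant u_2\leqslant1.1$ and $u_3>1$. On it, $0.9<a^2<0.903$ and $5/4<u_3<4/3$, so all inequalities are strict. The arc is parametrized analytically by $a$. Let $\nu$ be the image of the uniform measure in this parameter. Let $X$ be a small neighborhood of $x^*$ in $V$. We check the assumptions of Lemma 4 for every $k$.

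*Assumption (a).* Put $r_l:=u_l-1/u_l$. On the solutions of (3.4),
$$
u_l=2(a^2-\gamma_l)+r_l/2,\qquad r_l^2=\Delta_l(a):=16(a^2-\gamma_l)^2-4 .
$$
Every polynomial in $(a,u_2,u_3)$ therefore reduces to a combination of $1,r_2,r_3,r_2r_3$ with coefficients in $\mathbb R[a]$.

The four numbers $\gamma_l\pm1/2$ are distinct and nonzero, so $\Delta_2$ and $\Delta_3$ are squarefree and coprime. Hence none of $\Delta_2,\Delta_3,\Delta_2\Delta_3$ is a square in $\mathbb R(a)$, and the functions $1,r_2,r_3,r_2r_3$ on $\Gamma$ are linearly independent over $\mathbb R(a)$. Consequently,
$$
\text{a polynomial in $(a,u_2,u_3)$ that vanishes on $\Gamma$ vanishes on all solutions of (3.4).} \tag{3.6}
$$
Together with (3.5) and analyticity, this gives (a).

*Assumption (b).* By (3.5) and analyticity, it suffices to show that an identity
$$
c_0+c_1\log a+\sum_{l=2,3}\big(\kappa_l\log u_l+\lambda_l\log(2\gamma_lu_l+1)\big)=0
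$$
on $\Gamma$ has only zero coefficients. From (3.4) we get $du_l/da=8au_l/r_l$. Differentiation thus yields
$$
\frac{c_1}{8a^2}+\sum_{l=2,3}\frac1{r_l}\Big(\kappa_l+\lambda_l\frac{2\gamma_lu_l}{2\gamma_lu_l+1}\Big)=0 .
$$
By (3.6), applied after clearing denominators, this remains true when one $u_l$ is replaced by $1/u_l$. Subtracting the two identities gives
$$
2\kappa_l+\lambda_l\Big(\frac{2\gamma_lu_l}{2\gamma_lu_l+1}+\frac{2\gamma_l}{2\gamma_l+u_l}\Big)=0
$$
for all $u_l$ in an interval. The two fractions have different poles because $0<2\gamma_l<1$. So $\lambda_l=\kappa_l=0$, and then $c_1=c_0=0$.

*Assumption (c).* In passing from $x^*$ to any point of $\Gamma$, the coordinate $a$ grows by a factor strictly between 1 and 1.01. The four numerators in (3.5) grow by factors above 1.02. Thus $z_i:=\min_{\xi\in\Gamma}|\xi_i|>|x_i^*|$ for all $i$, and we can take $F=\{z\}$.

For small $s>0$, let $x(s)\in X$ be the point near $x^*$ with $u_2=1-s$. It satisfies
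$$
u_3+\frac1{u_3}=\frac{41}{20}+\frac{s^2}{1-s},
$$
so $0<4/5-u_3=O(s^2)$. Hence $f(x(s))\leqslant f^*-G_2s$, while the constraints are violated by only $O(s^2)$.

By (3.3), there is a constant $C_k$ such that $\mu:=\delta_{x(s)}+C_ks^2\nu$ is $k$-admissible for all small $s$. For this measure,
$$
\int(f-f^*)\,d\mu\leqslant-G_2s+O(s^2),
$$
which is negative when $s$ is small enough. By (3.1), this proves Theorem 3. ∎

## 4. Discussion

We begin by determining when the mixed hierarchies keep the guarantee of Putinar's Positivstellensatz. Define the *monomial hull* of a nonempty compact set $K\subset\mathbb R^n$ by
$$
\widehat K:=\Big\{x\in\mathbb R^n:\ |x^\alpha|\leqslant\max_{z\in K}|z^\alpha|\ \text{ for all }\alpha\in\mathbb N^n\Big\}.
$$
It is a real counterpart of the logarithmically convex hull of a complete Reinhardt set in complex analysis.

**Theorem 5.** *Assume that (1.1) has no equations, that one constraint is $R^2-\sum_ix_i^2\geqslant0$, and that $S$ is the closure of the nonempty set $\{g_1>0,\ldots,g_m>0\}$.*

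1. *If $S=\widehat S$, then $\rho_{2^n}=f^*$ for every polynomial $f$. If moreover the $g_i$ are even in each variable, then $\rho_1=f^*$.*
2. *For every $n$, the width $2^n$ in the first statement cannot be lowered in general.*
3. *If $S\ne\widehat S$, then for every $k$ there is a polynomial $f$ with $\rho_k<f^*$.*
4. *If $S\neq\widehat S$ and $n\geqslant4$, then a single polynomial $f$ of degree at most $6+\max_i\deg g_i$ satisfies $\rho_k<f^*$ for all $k$.*

For example, width one suffices on the unit disc used in [9]. After any nonzero translation of that disc, no width suffices for all objectives, since monomial hulls are invariant under sign changes.

*Proof of 1.* Let $k=2^n$, or $k=1$ in the even case. If $L$ is feasible at order $d$, the ball constraint multiplied by squares of monomials gives $L(x^{2\alpha})\leqslant R^{2|\alpha|}$ for $|\alpha|\leqslant d$. By Cauchy–Schwarz, $|L(x^\alpha)|\leqslant R^{|\alpha|}$ for $|\alpha|\leqslant2d$. Nearly optimal functionals therefore have a pointwise limit along a subsequence of orders.

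A functional on $\mathbb R[x]$ that is nonnegative on squares and obeys these bounds is integration against a positive measure on $[-R,R]^n$ [4]. We obtain a $k$-admissible probability measure $\mu$ with $\int f\,d\mu=\rho_k$. It suffices to show that $\operatorname{supp}\mu\subset\widehat S$.

Fix $\alpha$ with $M:=\max_{\operatorname{supp}\mu}|x^\alpha|>0$. The measures $x^{2N\alpha}\mu$ are $k$-admissible, because multiplication by a monomial preserves the number of terms. After normalization, they have a weak limit point as $N\to\infty$. It is $k$-admissible and supported on $\{|x^\alpha|=M\}$.

Repeat this operation with each of the monomials $x_1,\ldots,x_n$ in turn, skipping those that vanish on the current support. We reach an admissible measure on whose support every $|x_i|$ is constant. Let $\xi$ be one of its atoms. The polynomial
$$
p=\prod_{i:\,\xi_i\ne0}(x_i+\xi_i)
$$
has at most $2^n$ terms and vanishes at every atom except $\xi$. Admissibility then gives $\xi\in S$. In the even case, $p=1$ gives the same conclusion. Hence $M=|\xi^\alpha|\leqslant\max_S|x^\alpha|$, as required.

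*Proof of 2.* We use the following observation, here and in part 3. If a $k$-admissible measure $\mu$ is not supported on $S$, then $\rho_k<f^*$ for some polynomial $f$. Indeed, by (3.1) it suffices to approximate $-\operatorname{dist}(\cdot,S)$ uniformly on $S\cup\operatorname{supp}\mu$.

Take $R=2$ and the constraints $1-\sigma\cdot x\geqslant0$ for $\sigma\in\{\pm1\}^n$, so that $S$ is the unit $\ell^1$ ball. If $\|z\|_1>1$, choose $\alpha\neq0$ with $\alpha_i/|\alpha|<|z_i|$ whenever $\alpha_i>0$. Then
$$
|z^\alpha|>\prod_i(\alpha_i/|\alpha|)^{\alpha_i}=\max_S|x^\alpha| .
$$
Thus $S=\widehat S$.

Let $\mu$ be uniform on $\{\pm t\}^n$ and let $k<2^n$. On this set, a $k$-nomial $p$ has a vector $c$ of Fourier coefficients with at most $k$ nonzero entries. Let $\lambda$ be the largest spectral radius of a proper induced subgraph of the $n$-cube. Since the cube is connected and $n$-regular, $\lambda<n$. Moreover
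$$
\int(1-\sigma\cdot x)p^2\,d\mu=\|c\|^2-t\sum_{i}\sum_{I\subset\{1,\ldots,n\}}\sigma_ic_Ic_{I\triangle\{i\}}\geqslant(1-t\lambda)\|c\|^2 .
$$
For $t$ slightly above $1/n$, the measure $\mu$ is therefore $k$-admissible and supported outside $S$.

*Proof of 3.* Let $U$ be the set of strictly feasible points with no zero coordinate. It is open, and it is dense in $S$. Let $\Omega$ be the union of the boxes $\{x:|x_i|<|z_i|\ \forall i\}$ over all $z\in\widehat F$ and all nonempty finite sets $F\subset U$. This set is open and connected, and it contains $U$.

We claim that $\widehat S$ lies in the closure of $\Omega$. Let $z\in\widehat S$ and $0<\theta<1$. The open boxes $\{x:\theta|x_i|<|\xi_i|\ \forall i\}$, for $\xi\in U$, cover $S$. A finite subcover gives $F\subset U$ with $\theta z\in\widehat F$. Replace the zero coordinates of $\theta z$ by a small positive number, less than the modulus of every coordinate of every point of $F$. The resulting point $z'$ is still in $\widehat F$. So $\theta z'\in\Omega$, and this point can be made arbitrarily close to $z$.

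Since $S$ is closed and $S\ne\widehat S$, there is a point of $\Omega$ outside $S$.

Now take any point of $\Omega$, with corresponding $F$ and $z$. Let $\nu$ be uniform on a union of small closed balls in $U$ centered at the points of $F$. Lemma 4 applies, for every $k$, to the polydisc
$$
X=\{x\in\mathbb C^n:|x_i|\leqslant|z_i|\ \forall i\}. \tag{4.1}
$$
If the point lies outside $S$, then (3.3) gives a $k$-admissible measure that is not supported on $S$.

*Proof of 4.* We localize the Motzkin form, an idea used by Scheiderer [19] to rule out exact sum-of-squares representations.

Consider the points where two distinct irreducible factors of $g_1\cdots g_m$ vanish, or where one vanishes together with its gradient. They form an algebraic set of dimension at most $n-2$, whose removal leaves $\Omega$ connected. As $\Omega$ meets both the interior and the complement of $S$, there is a point $\xi\in\partial S\cap\Omega$ outside this algebraic set.

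Exactly one irreducible factor $t$ vanishes at $\xi$. Complete it to local coordinates $(t,y_1,\ldots,y_{n-1})$ centered at $\xi$, with the $y_l$ affine in $x$. Since $\xi$ is a limit of strictly feasible points, we can choose the sign of $t$ so that
$$
g_i=t^{e_i}\phi_i,\qquad\phi_i(\xi)>0,\qquad i=1,\ldots,m .
$$
Some $e_i$ is odd, because $\xi\in\partial S$. Let $e=e_{i_0}$ be the least odd exponent, and set
$$
f:=g_{i_0}P(y_1,y_2,y_3),\qquad P:=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2 .
$$
The Motzkin form $P$ is nonnegative, so $f^*=0$.

The form $P$ lies outside the closed cone of sums of squares of degree at most six. Hence some linear functional $\Lambda$ satisfies $\Lambda(P)<0$ and $\Lambda(q^2)\geqslant0$ for all $q$ of degree at most three. After adding a small multiple of a Gaussian integral, we have $\Lambda(q^2)\geqslant c\|q\|^2$ for some $c>0$ and a fixed norm. On polynomials of degree at most six, write $\Lambda$ as a finite sum $\sum_s\lambda_s\delta_{b_s}$, with $b_s\in\mathbb R^3$ and real $\lambda_s\ne0$.

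For small $\varepsilon>0$, let $x^{(s)}$ be the point with local coordinates $t=\operatorname{sign}(\lambda_s)\varepsilon^4$ and $y=(\varepsilon b_s,0)$. Put $\mu_\varepsilon:=\sum_s|\lambda_s|\delta_{x^{(s)}}$. Constraints with even $e_i$ hold on its support.

Fix $k$, and take $\nu$ and the polydisc (4.1) associated with $\xi$. Let $p$ be a $k$-nomial with $\int p^2\,d\nu=1$, let $e_i$ be odd, and put $\psi:=\sqrt{\phi_i}\,p$. By Lemma 4 and Cauchy's estimates, the derivatives of $\psi$ of order at most four are bounded near $\xi$, uniformly in $p$. Taylor's formula gives $\psi(x^{(s)})=q(b_s)+O(\varepsilon^4)$, where $q$ has degree at most three and may depend on $p$ and $\varepsilon$. Therefore
$$
\begin{aligned}
\int g_ip^2\,d\mu_\varepsilon&=\varepsilon^{4e_i}\sum_s\lambda_s\psi(x^{(s)})^2\\
&\geqslant\varepsilon^{4e_i}\big(c\|q\|^2-O(\varepsilon^4)\|q\|-O(\varepsilon^8)\big)\geqslant-O(\varepsilon^{4e+8}),
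\end{aligned}
$$
with constants independent of $p$. So $\mu_\varepsilon+C_k\varepsilon^{4e+8}\nu$ is $k$-admissible for some constant $C_k$ and all small $\varepsilon$. The integral of $f$ against this measure is
$$
\varepsilon^{4e+6}\big(\phi_{i_0}(\xi)\Lambda(P)+o(1)\big),
$$
which is negative for small $\varepsilon$. By (3.1), $\rho_k<0=f^*$. ∎

We next comment on the form of the counterexamples. Unlike the problem of [9], they could not have been convex. Suppose that $f$ is convex, the $g_i$ are concave, the equations are affine, and a ball constraint is present. The proof of part 1 produces a 1-admissible probability measure of cost $\rho_1$. By Jensen's inequality its barycenter is feasible and costs no more, so $\rho_1=f^*$.

The first two networks exploit a solution of the power flow equations with zero voltage at one bus. A bus with zero injection also appears in the example of [14] for the first-order relaxation.

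In the third network the minimizers are isolated feasible points, and the Karush–Kuhn–Tucker conditions fail there. This is a known obstruction to exact certificates of finite order [16]. Theorem 3 shows that at bounded width it can also rule out convergence in the limit. For each fixed $k$, the gap survives a small decrease of the lower voltage limit at bus 3, which removes the isolation. Indeed the measure stays admissible, and by compactness the optimal value changes little.

Last, we turn to modified hierarchies. Convergence can be obtained with sums of squares of monomials if one uses premultipliers, new variables, or multipliers composed with the constraints [1, 5, 18]. Theorems 1–3 and 5 do not cover these constructions. However, the premultiplier $(\sum_ix_i^2)^r$ considered in [9] does not repair the mixed hierarchy of width two on all networks. The following instance, modeled on the knapsack problems of [10], shows this.

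Join buses 2 and 3 to bus 1 by unit reactances, with $v_1=1$. Give them generators of price zero, with $|v_l|=1$ and reactive output fixed at $1/5$. Then $v_l=(4\pm3\mathrm j)/5$, so $V$ has four points. Put the demand $6/5$ at bus 1 and minimize its active output $f$ subject to $g:=f-1/5\geqslant0$. The values of $f$ on $V$ are $0,\frac65,\frac65,\frac{12}5$, so $f^*=6/5$.

The square of a binomial takes each of its values at least twice on $V$. Hence the measure with weights $1/|g|$ is 2-admissible. Its mean cost is $96/205$. Since $\sum_ix_i^2$ is constant on $V$, the bound is at most $96/205<f^*$ for every order and every $r$.

## 5. Conclusion

Keeping the moment matrix semidefinite repairs the convex counterexample of [9], but it does not restore global convergence. Relaxing the localizing matrices alone can leave a permanent gap on a three-bus power network, whatever fixed block size is used. Under the assumptions of Theorem 5, a fixed block size works for all objectives exactly when the feasible set equals its monomial hull.

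## References

[1] A. A. Ahmadi and G. Hall, *On the construction of converging hierarchies for polynomial optimization based on certificates of global positivity*, arXiv:1709.09307.

[2] A. A. Ahmadi and A. Majumdar, *DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization*, arXiv:1706.02586.

[3] A. A. Ahmadi and A. Majumdar, *Response to "Counterexample to global convergence of DSOS and SDSOS hierarchies"*, arXiv:1710.02901.

[4] C. Berg and P. H. Maserick, *Exponentially bounded positive definite functions*, Illinois J. Math., 28 (1984).

[5] P. J. C. Dickinson and J. Povh, *On an extension of Pólya's Positivstellensatz*, J. Global Optim., 61 (2015).

[6] J. Draisma, T. Kahle, and F. Wiersig, *No short polynomials vanish on bounded rank matrices*, Bull. Lond. Math. Soc., 55 (2023).

[7] N. Fontes-Merz, *A multidimensional version of Turán's lemma*, J. Approx. Theory, 140 (2006).

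[8] J. Gouveia, A. Kovačec, and M. Saee, *On sums of squares of k-nomials*, arXiv:1912.01371.

[9] C. Josz, *Counterexample to global convergence of DSOS and SDSOS hierarchies*, arXiv:1707.02964.

[10] A. Kurpisz, S. Leppänen, and M. Mastrolilli, *On the hardest problem formulations for the 0/1 Lasserre hierarchy*, Math. Oper. Res., 42 (2017).

[11] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001).

[12] D. Mehta, D. K. Molzahn, and K. Turitsyn, *Recent advances in computational methods for the power flow equations*, arXiv:1510.00073.

[13] D. K. Molzahn and I. A. Hiskens, *Mixed SDP/SOCP moment relaxations of the optimal power flow problem*, IEEE Eindhoven PowerTech, 2015.

[14] D. K. Molzahn and I. A. Hiskens, *Convex relaxations of optimal power flow problems: an illustrative example*, arXiv:1510.04330.

[15] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J., 5 (1994).

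[16] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program., 146 (2014).

[17] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J., 42 (1993).

[18] L. M. Roebers, J. C. Vera, and L. F. Zuluaga, *Sparse non-SOS Putinar-type Positivstellensätze*, arXiv:2110.10079.

[19] C. Scheiderer, *Sums of squares of regular functions on real algebraic varieties*, Trans. Amer. Math. Soc., 352 (2000).

[20] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.
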